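# Sharp Iteration Counts for Splitting Methods in Poisson Deconvolution with Few Photons

Claude

*Autonomous unpublished manuscript*

**Abstract** We study splitting algorithms for total variation deblurring under Poisson noise, with zero background, when $N$ photons fall on $n\gg N$ pixels. We construct two problems with an average blur such that the alternating minimization algorithm of Zhang, Ng and Bai needs more than $n/(30N)$ iterations to reach 10% accuracy on one of them. This holds for every prescribed schedule of the three penalty parameters, from a zero, flat or back-projected start. On the same pair, ADMM with constant parameters and zero start needs more than $\sqrt{n/N}/50$ iterations, however the regularizer is split. For fixed accuracy, both orders are attained on a class of problems with bounded relative intensity that contains the pair. On that class, a small modification of the alternating scheme needs a number of iterations independent of $n$ and $N$.

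**Keywords** Poisson noise · Alternating minimization · ADMM · Total variation · Lower complexity bound

**Mathematics Subject Classification** 65K10 · 68U10 · 90C25 · 90C60

## 1 Introduction

In low-light imaging and emission tomography, most detector cells may record no photon. Let $g\in\mathbb N_0^n$ be a nonzero vector of counts and $A$ a blurring matrix. With zero background, a standard restoration model is

$$\min_{f\ge0}\ J(f):=\alpha\sum_{i=1}^n\big((Af)_i-g_i\log (Af)_i\big)+\sum_{i=1}^n\|D_if\|,\tag{1.1}$$

where $D_if\in\mathbb R^2$ is the periodic forward-difference gradient at pixel $i$. We write $N=\sum_i g_i$ and $\lambda=N/n$.

Zhang, Ng and Bai [12] replace (1.1) by the minimization of

$$\mathcal Q=\alpha\sum_i(u_i-g_i\log u_i)+\sum_i\|w_i\|+\beta_1\|Af-u\|^2+\beta_2\|Df-w\|^2+\beta_3\|f-z\|^2\tag{1.2}$$

over $f$, $w$ and $u,z\ge0$. Following the approach of [11], they alternate between $f$ and $(u,w,z)$. They prove convergence for fixed parameters and increase the parameters geometrically in practice. In their experiments, with peak intensities from 20 to 80, the method is faster than PIDAL [5] and PIDSplit+ [10]. Those two algorithms apply the alternating direction method of multipliers (ADMM) and also use the splitting $u=Af$.

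Upper bounds of order $1/k$ are known for alternating minimization [1] and for ADMM [7]. Their constants depend on the penalty parameters, so they leave open how much tuning can achieve. Tight rates for ADMM are known in terms of the condition number of a smooth, strongly convex term [6, 8]; the Poisson term is not of this kind. Schramm and Holler [9] give empty bins a special treatment in a primal-dual method for sparse PET data. We know of no earlier lower bound in terms of the density of counts.

We determine this dependence. For fixed small accuracy, zero start and the problem class of Sect. 5, the worst-case iteration counts are as follows.

| Method | Parameters | Iterations |
|---|---|---|
| Alternating minimization [12] | best prescribed schedule | $\Theta(n/N)$ |
| PIDSplit+, with averaging allowed | best constant values | $\Theta(\sqrt{n/N})$ |
| The modification (5.2) | constant values | $O(1)$ |

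Thus no prescribed continuation strategy repairs alternating minimization in this regime, and its worst-case order is worse than that of ADMM. The last line shows that the difficulty comes from the splitting and is not intrinsic to the problems.

The lower bounds rest on one observation. At low intensity, the proximal map of the Poisson term is nearly affine in the data. An iteration therefore sees the back-projection $A^Tg$, and any further information enters with relative weight $O(\lambda)$. We exhibit two data sets with the same back-projection and different minimizers, and bound the speed at which the two runs separate. This comparison is modelled on the hybrid argument for quantum search [2].

The paper is organized as follows. Section 2 introduces notation and the two problems. Sections 3 and 4 prove the lower bounds for alternating minimization and ADMM. Section 5 gives the upper bounds, and Sect. 6 concludes.

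## 2 Preliminaries

A blurring matrix is a periodic convolution with a nonnegative kernel of sum one. Hence $\|A\|\le1$, and we also have $\|D\|^2\le8$. We write $\mathbf e$ for the vector of ones and $t_\pm=\max(\pm t,0)$. A pixel is *dark* if $g_i=0$ and *lit* otherwise. Put

$$\gamma=\frac{\alpha}{2\beta_1},\qquad \varepsilon=\frac1{2\beta_2},\qquad a=\frac{\beta_2}{\beta_1},\qquad b=\frac{\beta_3}{\beta_1}.$$

For a count $j$, the proximal map of $\gamma(u-j\log u)$ on $u\ge0$ is

$$\pi_j(t)=\tfrac12\Big(t-\gamma+\sqrt{(t-\gamma)^2+4\gamma j}\Big).$$

It is nondecreasing and 1-Lipschitz. We have $\pi_0(t)=(t-\gamma)_+$ and $0\le\pi_j-\pi_0\le\sqrt{\gamma j}$. The function

$$r(t):=\pi_1(t)-\pi_0(t)=\tfrac12\Big(\sqrt{(t-\gamma)^2+4\gamma}-|t-\gamma|\Big)$$

is $\frac12$-Lipschitz. Since $\pi_1(1)=1$,

$$0<r(t)\le\min(1,\sqrt\gamma)\qquad\text{for }t\le1.\tag{2.1}$$

Let $\pi_g$ apply $\pi_{g_i}$ at pixel $i$, and let $\mathrm{shr}_\varepsilon$ be two-dimensional shrinkage with threshold $\varepsilon$. Algorithm 1 of [12] is

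$$f^{k+1}=M^{-1}\big(A^T\pi_g(Af^k)+aD^T\mathrm{shr}_\varepsilon(Df^k)+bf^k_+\big),\qquad M=A^TA+aD^TD+bI.\tag{2.2}$$

A *schedule* is any sequence of positive quadruples $(\gamma_k,\varepsilon_k,a_k,b_k)$ used in (2.2).

Let $\Psi(f)=\min_{u,w,z}\mathcal Q/(2\beta_1)$, which is a sum of Moreau envelopes composed with linear maps. Both $\Psi$ and $\frac12\|\cdot\|_M^2-\Psi$ are convex, and (2.2) reads $f^{k+1}=f^k-M^{-1}\nabla\Psi(f^k)$. The usual gradient-step inequality gives, for every $x$,

$$\Psi(f^{k+1})+\tfrac12\|f^{k+1}-x\|_M^2\le\Psi(x)+\tfrac12\|f^k-x\|_M^2.\tag{2.3}$$

For constant parameters it follows that $\Psi(f^k)$ is nonincreasing and

$$\Psi(f^k)\le\Psi(x)+\|f^0-x\|_M^2/(2k).\tag{2.4}$$

We now define the *test pair*. Let $s\ge8$ and $\alpha\ge5$. Images have $s$ rows and 4 columns, and $A$ is the $s\times2$ average blur. Thus $Af$ is constant on each column, and its value $(Af)_{[j]}$ on column $j$ is the mean of $f$ over columns $j$ and $j+1$ (mod 4). Let $g,g'$ be arrays with entries in $\{0,1\}$ and column sums

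$$\nu=(2,0,1,0),\qquad \nu'=(1,1,0,1).$$

Both have $N=3$ and $n/N=4s/3$. Moreover $A^Tg=A^Tg'$, with column values $(2,2,1,1)/(2s)$.

Let $h$ be the image with column values $(1,1,-1,-1)$, and let $V=\operatorname{span}\{\mathbf e,h\}$. We say that an image $x$ *fails* for a data set if $(Ax)_{[1]}$ differs from $(Af^*)_{[1]}$ by at least 10% of the latter, where $f^*$ minimizes (1.1). The first column contains a lit pixel, so by strict convexity this does not depend on the choice of $f^*$.

**Lemma 2.1**

(a) *Problem (1.1) has a minimizer with column values $(x_1,x_1,x_2,x_2)/s$, where*

$$(x_1,x_2)=\Big(\frac{\alpha}{\alpha+1},\frac{\alpha}{2\alpha-2}\Big)\ \text{for }g,\qquad (x_1,x_2)=\Big(\frac{3\alpha}{2\alpha+2},0\Big)\ \text{for }g'.$$

(b) *If $|(Ax)_{[1]}-(Ax')_{[1]}|\le1/(5s)$, then $x$ fails for $g$ or $x'$ fails for $g'$.*

(c) *If $x\ge0$ fails, then $J(x)-\min J\ge\alpha N/700$.*

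*Proof* (a) For $f\ge0$ put $x_1=s(Af)_{[1]}$ and $x_2=s(Af)_{[3]}$. Then $\sum_i(Af)_i=2(x_1+x_2)$ and $(Af)_{[2]}+(Af)_{[4]}=(x_1+x_2)/s$. The total variation is at least $2s$ times the range of the column means of $f$, hence at least $2|x_1-x_2|$. Up to additive constants, $J(f)$ is therefore at least

$$\alpha(2x_1+2x_2-2\log x_1-\log x_2)+2|x_1-x_2|\quad\text{for }g,$$

$$\alpha\big(2x_1+2x_2-\log x_1-2\log(x_1+x_2)\big)+2|x_1-x_2|\quad\text{for }g',$$

with equality on $V$. These functions are convex. At the stated points $x_1>x_2$, and all partial derivatives vanish except the $x_2$-derivative for $g'$. That derivative equals $(2\alpha-10)/3\ge0$.

(b) The two optimal values on the first column are $t$ and $3t/2$, where $t=\alpha/((\alpha+1)s)\ge5/(6s)$. If neither image fails, the difference exceeds $1.35t-1.1t>1/(5s)$.

(c) Let $\psi(\tau)=\tau-1-\log\tau$. Optimality of $f^*$ gives

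$$J(x)-J(f^*)\ge\alpha\sum_{g_i>0}g_i\,\psi\big((Ax)_i/(Af^*)_i\big).$$

For $|\tau-1|\ge0.1$ we have $\psi(\tau)\ge\psi(1.1)>3/700$. □

**Remark 2.1** The pair can be repeated periodically in both directions, keeping the $s\times2$ blur. By averaging over shifts, the periodic extension of $f^*$ is a minimizer. Translation-invariant algorithms produce the periodic extensions of their iterates. For such algorithms the lower bounds below therefore hold with $N$ any multiple of 3.

## 3 Lower Bounds for Alternating Minimization

We first show that (2.2) preserves $V$ on the test pair. Write $f=p\mathbf e+qh$ and

$$|f|_*:=\|f\|_1/n=\max(|p|,|q|).$$

The column values of $Af$ are $(p+q,p,p-q,p)$. The mean of $\pi_g(Af)$ on column $j$ is obtained by applying

$$U_j=\pi_0+(\nu_j/s)\,r$$

to the corresponding value. Each $U_j$ is a convex combination of $\pi_0$ and $\pi_1$, and $U_2=U_4$ for both data sets.

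We have $A^TAh=h/2$ and $D^TDh=2h$. Also $\mathrm{shr}_\varepsilon(qDh)=\chi(q)Dh$, where $\chi(q)=\operatorname{sign}(q)(|q|-\varepsilon/2)_+$. Hence one step maps $f$ to $\mathcal T_gf=p^+\mathbf e+q^+h$, where

$$\begin{aligned}(1+b)\,p^+&=\tfrac14\big[U_1(p+q)+2U_2(p)+U_3(p-q)\big]+\tfrac b2\big[(p+q)_++(p-q)_+\big],\\ (\tfrac12+2a+b)\,q^+&=\tfrac14\big[U_1(p+q)-U_3(p-q)\big]+2a\chi(q)+\tfrac b2\big[(p+q)_+-(p-q)_+\big].\end{aligned}\tag{3.1}$$

The norm $\|\cdot\|_M$ changes with the parameters, so it is unsuitable for arbitrary schedules. The next lemma shows that $|\cdot|_*$ works for all parameters at once.

**Lemma 3.1** *For all positive $\gamma,\varepsilon,a,b$ and all $f,\tilde f\in V$, the following hold.*

(a) $|\mathcal T_gf-\mathcal T_g\tilde f|_*\le|f-\tilde f|_*$.

(b) $|\mathcal T_gf-\mathcal T_{g'}f|_*\le|f|_*/(2s)$.

(c) *If $|f|_*\le R$ and $3/s\le R\le1/2$, then $|\mathcal T_gf|_*\le R+1/(2s^2)$.*

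*Statements (a) and (c) also hold for $g'$.*

*Proof* (a) Every scalar function in (3.1) has difference quotients in $[0,1]$. The increment of $(p^+,q^+)$ is thus obtained from that of $(p,q)$ by a matrix

$$\begin{pmatrix}1+b&0\\0&\frac12+2a+b\end{pmatrix}^{-1}\begin{pmatrix}c_++c_-+\theta_1/2&c_+-c_-\\c_+-c_-&c_++c_-+2a\theta_2\end{pmatrix},$$

with $0\le c_\pm\le\frac14+\frac b2$ and $0\le\theta_1,\theta_2\le1$. Since $c_++c_-+|c_+-c_-|\le\frac12+b$, both absolute row sums of the product are at most one.

(b) Since $\nu-\nu'=(1,-1,1,-1)$, the right sides of (3.1) for $g$ and $g'$ differ by

$$\frac{r(p+q)-2r(p)+r(p-q)}{4s}\qquad\text{and}\qquad\frac{r(p+q)-r(p-q)}{4s}.$$

Each is at most $|q|/(4s)$ in absolute value. The factors on the left of (3.1) are at least $1/2$.

(c) All arguments in (3.1) are at most $2R\le1$, so (2.1) applies. Put $\vartheta=\min(1,\sqrt\gamma)$. Using $(p+q)_++(p-q)_+\le2R$ and $\sum_j\nu_j=3$, we obtain

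$$U_1(p+q)+2U_2(p)+U_3(p-q)\le4R-2\min(R,\gamma)+\frac{3\vartheta}s\le4R+\frac9{8s^2}.$$

For the last inequality, use $R\ge3/s$ when $\gamma\ge R$, and maximize $3\sqrt\gamma/s-2\gamma$ otherwise. In the same way, for $t\le2R$,

$$0\le U_j(t)\le2R-\min(2R,\gamma)+\frac{2\vartheta}s\le2R+\frac1{s^2}.$$

Substitution into (3.1) gives $0\le p^+\le R+9/(32s^2)$ and $|q^+|\le R+1/(2s^2)$. □

**Theorem 3.1** *Run (2.2) on $g$ and $g'$ with the same arbitrary schedule and the same start $f^0\in V$, where $\|f^0\|_1\le4N$. For every $k\le n/(30N)$,*

$$|(Af^k)_{[1]}-(Af'^k)_{[1]}|\le1/(5s).$$

*In particular, the $k$th iterate fails for at least one of the two data sets.*

*Proof* We have $|f^0|_*\le3/s$ and $k\le s/20$. By Lemma 3.1(c), both runs satisfy $|f^j|_*\le3/s+j/(2s^2)\le4/s$ for $j\le k$. Parts (a) and (b) then give

$$|f^{j+1}-f'^{j+1}|_*\le|f^j-f'^j|_*+2/s^2.$$

Since $(Af)_{[1]}=p+q$, the difference on the first column is at most $4k/s^2\le1/(5s)$. Lemma 2.1(b) completes the proof. □

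**Remark 3.1** The schedule need not be monotone or bounded. It may depend on $n$, $N$, $A$, $\alpha$, $A^Tg$ and the iteration budget. Admissible starts include $0$, $\lambda\mathbf e$, $A^Tg$ and $M^{-1}A^Tg$. The last is the image produced by the initialization $u^0=g$, $z^0=0$, $w^0=0$.

The slowdown is not peculiar to the test pair. When $\gamma$ is small, as the penalty method intends, a related bound holds for every blur and every data set.

**Theorem 3.2** *Let $A$ be any blurring matrix, let $g\ne0$ be any vector of counts, and put $\mu=\|A^Tg\|_\infty$. Run (2.2) from $f^0=0$ with $a$ and $b$ fixed, and put $\kappa=1+1/b$. Then*

$$\|f^k_+\|_1/n\le\kappa\mu\Big(\big(\textstyle\sum_{j<k}\gamma_j\big)^{1/2}+k\mu/2\Big).\tag{3.2}$$

*If all parameters are constant, then also*

$$\|f^k_+\|_1/n\le\kappa\mu\,(2\sqrt\gamma+3k\mu).\tag{3.3}$$

*For every $\alpha>0$, each minimizer of (1.1) satisfies $\|f^*\|_1/n\ge\lambda^2/\mu$.*

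*Proof* Let $\varphi_j$ be the Moreau envelope of $\gamma(u-j\log u)$ on $u\ge0$, so that $\varphi_j'(t)=t-\pi_j(t)$. For $0\le\theta\le\gamma$ we have $\varphi_0(t)\ge\theta t-\theta^2/2$. Since $0\le\pi_j-\pi_0\le j\sqrt\gamma$,

$$\varphi_j(t)-\varphi_j(0)\ge\theta t-\theta^2/2-j\sqrt\gamma\,t_+.$$

Also $\frac b2t_-^2\ge\theta t_--\theta^2/(2b)$ and $\sum_ig_i((Af)_i)_+\le\mu\|f_+\|_1$. The total variation part of $\Psi$ is minimal at zero. Summing over pixels gives

$$\Psi(f)-\Psi(0)\ge(\theta-\mu\sqrt\gamma)\|f_+\|_1-n\kappa\theta^2/2.\tag{3.4}$$

At step $j$ take $\theta=\min(\mu\sqrt{\gamma_j},\gamma_j)$, so that $\mu\sqrt{\gamma_j}-\theta\le\mu^2/4$. Then (2.3) with $x=0$ yields

$$\|f^{j+1}\|_M^2\le\|f^j\|_M^2+\tfrac12\mu^2\|f^{j+1}_+\|_1+n\kappa\mu^2\gamma_j.$$

Put $X=\max_{j\le k}\|f^j\|_M/\sqrt{nb}$. Then $\|f^j_+\|_1/n\le X$ for $j\le k$, and

$$bX^2\le k\mu^2X/2+\kappa\mu^2\textstyle\sum_{j<k}\gamma_j.$$

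This implies (3.2).

For constant $\gamma<4\mu^2$, inequality (3.3) follows from (3.2). For $\gamma\ge4\mu^2$, it follows from $\Psi(f^k)\le\Psi(0)$ and (3.4) with $\theta=2\mu\sqrt\gamma$.

Finally, optimality of $f^*$ under scaling gives $\alpha\|f^*\|_1+\sum_i\|D_if^*\|=\alpha N$. The inequality $J(f^*)\le J(\lambda\mathbf e)$ therefore reads $\sum_ig_i\log(Af^*)_i\ge N\log\lambda$. By Jensen's inequality, $N\lambda\le\langle g,Af^*\rangle\le\mu\|f^*\|_1$. □

**Remark 3.2** Suppose that $\mu=O(\lambda)$ and that $b$ is fixed. If the parameters are constant and $\gamma$ is sufficiently small, then order $n/N$ iterations pass before $f^k_+$ contains half of the intensity of $f^*$. The same holds for the continuation in [12] when $\gamma_0$ is sufficiently small, since there $\sum_j\gamma_j=2020\gamma_0$.

## 4 A Lower Bound for ADMM

In this section only the treatment of the Poisson term is prescribed. Let $L$ be any linear map such that $Hf:=(Af,Lf)$ is injective. Let $F$ and $G$ be any closed proper convex functions that attain their minima at zero. With $P_g(\xi,\zeta)=(\pi_g(\xi),\operatorname{Prox}_G\zeta)$ and $m^{-1}=0$, consider

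$$\begin{aligned}v^k&=P_g(Hf^k+m^{k-1}),\qquad m^k=m^{k-1}+Hf^k-v^k,\\ f^{k+1}&=\arg\min_f\ F(f)+\tfrac12\|Hf-v^k+m^k\|^2.\end{aligned}\tag{4.1}$$

This scheme includes the following methods.

- PIDSplit+ with three arbitrary penalties: $F=0$ and $L=(\sqrt aD,\sqrt bI)$.
- PIDAL with exact denoising steps: $F=0$ and $L=(I,I)$.
- Linearized ADMM, that is, the primal-dual method of [3] with dual extrapolation: append to $L$ a block $L_0$ on which $G$ vanishes. This adds $\frac12\|L_0(f-f^k)\|^2$ to the last step.
- The method that solves a constrained total variation least squares problem exactly in every step: put both regularizing terms in $F$.

We work on the test pair and write $|W|=\|W\|/\sqrt n$ for vectors and $\rho=2/s$. Each entry of a column-constant image $y$ is at most $2|y|$ in absolute value.

**Theorem 4.1** *Run (4.1) on $g$ and $g'$ with the same $\gamma>0$, $F$, $G$, $L$ and $f^0$, where $|Hf^0|\le2\rho$ (for example, $f^0=0$). For every $k\le\sqrt{n/N}/50$,*

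$$|(Af^k)_{[1]}-(Af'^k)_{[1]}|\le1/(5s).$$

*In particular, the $k$th iterate fails for at least one of the two data sets.*

We compare both runs with a reference run that depends on the data only through $A^Tg$. Let $K=\lfloor\sqrt{n/N}/50\rfloor$, and assume $K\ge1$. Then $K^2\le s/1280$, so $\rho K\le\rho K^2\le1/640$.

Let $E(W)=Hf$, where $f$ minimizes $F(f)+\frac12\|Hf-W\|^2$. This is a proximal map with $E(0)=0$. It depends on the first block of $W$ only through its image under $A^T$. Let $P(\xi,\zeta)=(\pi_0(\xi),\operatorname{Prox}_G\zeta)$. For a forcing sequence $\omega^k$, consider

$$W^k=2PX^k-X^k+\omega^k,\qquad X^{k+1}=X^k-PX^k+E(W^k),\qquad X^0=Hf^0,\tag{4.2}$$

and let $y^{k+1}$ be the first block of $E(W^k)$, with $y^0=Af^0$.

The maps $2P-I$ and $2E-I$ are nonexpansive, and $X^{k+1}=\frac12\big(X^k+(2E-I)W^k+\omega^k\big)$. Hence two forcing sequences satisfy

$$|X^k-\bar X^k|,\ |y^k-\bar y^k|\ \le\ \sum_{i<k}|\omega^i-\bar\omega^i|.\tag{4.3}$$

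Define scalars by $S_0=0$, $\sigma_k=\pi_1(-S_k)$ and $S_{k+1}=S_k+\sigma_k$. Then $1\ge\sigma_0\ge\sigma_1\ge\dots>0$. The equation defining $\pi_1$ gives $\sigma_k(S_{k+1}+\gamma)=\gamma$. Thus $S_{k+1}^2-S_k^2\le2\sigma_kS_{k+1}\le2\gamma$, and

$$S_k^2\le2\gamma k.\tag{4.4}$$

Let $\varrho$ have as first block the image with column values $\nu_j/s$, and as second block zero. The *reference run* $(\bar X^k,\bar W^k,\bar y^k)$ is (4.2) with

$$\bar\omega^k=(S_k+2\sigma_k)\varrho.$$

Since $A^Tg=A^Tg'$, the sequences $\bar X^k$ and $\bar y^k$ are the same for both data sets. The forcing may be much larger than $\rho$, but the output is not.

**Lemma 4.1** *We have $|\bar y^k|\le7\rho$ for $k\le K$.*

*Proof* Put $Z^k=\bar X^k-S_k\varrho$ and $P_kZ=P(Z+S_k\varrho)$. Then

$$\bar W^k=(2P_k-I)Z^k+2\sigma_k\varrho,\qquad Z^{k+1}=\tfrac12Z^k+\tfrac12(2E-I)\bar W^k.\tag{4.5}$$

The map $2P_k-I$ is nonexpansive. By (4.4), $|P_k0|\le(S_k\rho-\gamma)_+\le k\rho^2/2$. Therefore

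$$|\bar W^k|\le|Z^k|+k\rho^2+2\sigma_k\rho,\qquad|Z^{k+1}|\le|Z^k|+k\rho^2/2+\sigma_k\rho.$$

It follows that $|Z^k|\le(3+S_k)\rho$ for $k\le K$. We distinguish two cases.

*Case 1: $S_K\le1$.* Then $|\bar y^{k+1}|\le|\bar W^k|\le4\rho+k\rho^2+2\rho\le7\rho$.

*Case 2: $S_K>1$.* By (4.4), $\gamma\ge S_K/(2K)\ge9\rho S_K$. For $k\le K$, the first block of $\bar X^k$ is column-constant, with entries at most

$$2(3+S_K)\rho+S_K\rho\le9\rho S_K\le\gamma.$$

So $\pi_0$ vanishes on it. In (4.5) we may thus replace $P_k$ by the fixed firmly nonexpansive map $P_\infty(\xi,\zeta)=(0,\operatorname{Prox}_G\zeta)$. This gives

$$|Z^{k+1}-Z^k|\le|Z^k-Z^{k-1}|+(\sigma_{k-1}-\sigma_k)\rho,\qquad|Z^1-Z^0|\le|Z^0|+\rho\le3\rho.$$

Now $E(\bar W^k)=Z^{k+1}-Z^k+P_\infty Z^k+\sigma_k\varrho$. Taking first blocks,

$$|\bar y^{k+1}|\le3\rho+(\sigma_0-\sigma_k)\rho+\sigma_k\rho\le4\rho.\qquad\square$$

*Proof of Theorem 4.1* Consider the run on $g$ and put $y^k=Af^k$. Define column-constant images $\xi_0^k$ and $\xi_1^k$ by

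$$\xi_\ell^0=y^0,\qquad\xi_\ell^{k+1}=y^{k+1}+(I-\pi_\ell)(\xi_\ell^k),\qquad\ell=0,1.$$

By induction, the first block of $Hf^k+m^{k-1}$ equals $\xi_0^k$ at dark pixels and $\xi_1^k$ at lit pixels. Let $\zeta^k$ be its second block.

The last step of (4.1) sees only the column means of the first block of $v^k-m^k$. Consequently $X^k=(\xi_0^k,\zeta^k)$ and $y^k$ satisfy (4.2), where $\omega^k$ is $\varrho$ multiplied columnwise by

$$d^k=(2\pi_1-I)(\xi_1^k)-(2\pi_0-I)(\xi_0^k).$$

If all $y^i$ vanished, we would have $\xi_0^k=0$, $\xi_1^k=-S_k$ and $d^k=S_k+2\sigma_k$. The scalar maps $I-\pi_\ell$ and $2\pi_\ell-I$ are 1-Lipschitz, and the entries of $\varrho$ are at most $\rho$. Hence

$$|\omega^k-\bar\omega^k|\le2\rho\sum_{i\le k}|y^i|.$$

Suppose that $|y^i|\le8\rho$ for all $i<k$, where $k\le K$. Then (4.3) gives

$$|y^k-\bar y^k|\le8\rho^2k(k+1)\le16\rho^2K^2\le\rho.$$

By Lemma 4.1, $|y^k|\le8\rho$. The estimate therefore holds for all $k\le K$ by induction.

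The same argument applies to $g'$, with the same $\bar y^k$. On the first column the two runs thus differ by at most $64\rho^2K^2=256K^2/s^2\le1/(5s)$. Lemma 2.1(b) completes the proof. □

## 5 Matching Upper Bounds

Let $\Lambda\ge1$. We consider problems (1.1) with an arbitrary blurring matrix, $\alpha\ge1$ and $\lambda\le1$, for which some minimizer $f^*$ satisfies

$$\|g\|^2\le\Lambda N,\qquad\mu:=\|A^Tg\|_\infty\le\Lambda\lambda,\qquad\|f^*\|^2\le\Lambda\lambda^2n.\tag{5.1}$$

The test pair satisfies (5.1) with $\Lambda=2$. Indeed $\mu=4\lambda/3$, and Lemma 2.1(a) gives $\|f^*\|_\infty\le2\lambda$ and $\|f^*\|_1\le N$.

We also introduce a modification of (2.2). Define $\tilde\Psi$ as $\Psi$, but set $u_i=(Af)_i$ at dark pixels, without a sign constraint. These pixels then contribute a linear function. By Jensen's inequality,

$$\sum_{g_i>0}(Af)_i^2\le\sum_{i,j}g_iA_{ij}f_j^2\le\mu\|f\|^2.$$

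Therefore (2.3) and (2.4) hold, with $\tilde\Psi$ and $\tilde M$ in place of $\Psi$ and $M$, for the iteration

$$f^{k+1}=f^k-\tilde M^{-1}\nabla\tilde\Psi(f^k),\qquad\tilde M=(\mu+b)I+aD^TD.\tag{5.2}$$

Each step still consists of pointwise operations and a fixed number of fast Fourier transforms. The majorization is of the separable type introduced by De Pierro [4], and the special treatment of dark pixels is in the spirit of [9].

For $v=(u,w,z)$ put

$$\Phi(v)=\alpha\sum_i(u_i-g_i\log u_i)+\sum_i\|w_i\|,\qquad\|v\|_B^2=\beta_1\|u\|^2+\beta_2\|w\|^2+\beta_3\|z\|^2,$$

and let $Cf=(Af,Df,f)$. The next lemma turns an approximate splitting into a feasible image.

**Lemma 5.1** *Let $\eta>0$, $z\ge0$, and $u_i>0$ at lit pixels. Then, for every $f$,*

$$J(f_++\eta\mathbf e)\le\Phi(v)+\alpha n\eta+\sqrt\Omega\,\|Cf-v\|_B,\qquad\Omega=\frac{\alpha^2\|\mathbf e+g/\eta\|^2}{\beta_1}+\frac n{\beta_2}+\frac{\alpha^2n}{\beta_3}.$$

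*Proof* Put $x=f_++\eta\mathbf e$. Since $f_-\le|f-z|$ componentwise,

$$\sum_i(Ax)_i\le\sum_iu_i+\|Af-u\|_1+\|f-z\|_1+n\eta.$$

Since $(Ax)_i\ge((Af)_i)_++\eta$, at lit pixels we have

$$\log u_i-\log(Ax)_i\le|u_i-(Af)_i|/\eta.$$

Finally, $\|D_ix\|\le\|D_if\|\le\|w_i\|+\|D_if-w_i\|$. Add these estimates with their weights in $J$ and apply the Cauchy–Schwarz inequality. □

**Theorem 5.1** *Assume (5.1), $\alpha\ge1$, $\lambda\le1$ and $0<\delta\le1$. Take*

$$f^0=0,\qquad\beta_1=\frac{\alpha}{\delta^3\lambda^{\ell}},\qquad\beta_2=\beta_3=\frac{\alpha}{\delta\lambda}.$$

*Then $J(\hat f_++\delta\lambda\mathbf e)-\min J\le13\Lambda\delta\,\alpha N$ in each of the following cases.*

(a) *$\ell=2$, and $\hat f=f^k$ is generated by (2.2), with $k\ge\delta^{-4}\,n/N$.*

(b) *$\ell=3/2$, and $\hat f$ is the mean of the PIDSplit+ iterates $f^0,\dots,f^{k-1}$, with $k\ge\delta^{-4}\sqrt{n/N}$.*

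(c) *$\ell=2$, and $\hat f=f^k$ is generated by (5.2), with $k\ge\Lambda\delta^{-4}$.*

*Proof* Take $\eta=\delta\lambda$, and put $v^*=Cf^*$ and $J^*=J(f^*)=\Phi(v^*)$. From (5.1) we get $\|\mathbf e+g/\eta\|^2\le4\Lambda N/\eta^2$, and hence

$$\alpha n\eta=\delta\alpha N,\qquad\Omega\le6\Lambda\delta\lambda^{\ell-2}\alpha N,\qquad\|v^*\|_B^2\le10\Lambda\delta^{-3}\lambda^{1-\ell}\alpha N.\tag{5.3}$$

(a) Let $v$ minimize $\mathcal Q$ for $f=f^k$. Since $2\beta_1\Psi(f^*)\le J^*$, inequality (2.4) gives

$$\Phi(v)+\|Cf^k-v\|_B^2\le J^*+\|v^*\|_B^2/k.$$

By Lemma 5.1 and $\sqrt\Omega\,t\le t^2+\Omega/4$, the error is at most $\delta\alpha N+\Omega/4+\|v^*\|_B^2/k$. The claim follows from (5.3).

(b) We use the ergodic argument of [7]. After undoing the scaling of the blocks, PIDSplit+ is (4.1) with $C$ in place of $H$ and with the inner product of $\|\cdot\|_B$. Put $v^{-1}=0$, which is consistent with $f^0=0$. Let

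$$d^j=Cf^j-v^j=m^j-m^{j-1},\qquad\Delta^j=v^j-v^{j-1}.$$

The $v$-step gives $\Phi(v^j)-J^*\le2\langle m^j,v^j-v^*\rangle_B$. The $f$-step shows that $m^j+\Delta^j$ is orthogonal to the range of $C$, which contains $v^j-v^*+d^j$. Hence, for every $m$,

$$\begin{aligned}\Phi(v^j)-J^*+2\langle m,d^j\rangle_B&\le-2\langle m^j-m,d^j\rangle_B-2\langle\Delta^j,v^j-v^*+d^j\rangle_B\\&=\Gamma_{j-1}-\Gamma_j-\|d^j+\Delta^j\|_B^2,\end{aligned}$$

where $\Gamma_j=\|m^j-m\|_B^2+\|v^j-v^*\|_B^2$. Average over $0\le j<k$, use the convexity of $\Phi$, and maximize over $\|m\|_B\le\sqrt\Omega/2$. The mean $\hat v$ of the $v^j$ then satisfies

$$\Phi(\hat v)+\sqrt\Omega\,\|C\hat f-\hat v\|_B\le J^*+(\Omega/4+\|v^*\|_B^2)/k.$$

Lemma 5.1 and (5.3) give the claim.

(c) Repeat (a) with $\tilde\Psi$; Lemma 5.1 places no sign condition on $u$ at dark pixels. The quantity $\|v^*\|_B^2$ is replaced by

$$\beta_1\|f^*\|_{\tilde M}^2\le(\beta_1\mu+9\beta_2)\Lambda\lambda^2n\le10\Lambda^2\delta^{-3}\alpha N.\qquad\square$$

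Combining the lower and upper bounds, we obtain the table in Sect. 1.

**Corollary 5.1** *Fix $\alpha\ge5$ and $0<\tau<1/700$, and consider the problems satisfying (5.1) with $\Lambda=2$. Start from $f^0=0$, and allow as output $\hat f_++\eta\mathbf e$, where $\eta\ge0$ and $\hat f$ is a convex combination of iterates. All parameters, including $\eta$ and the weights, may depend on the data through $A^Tg$ only.*

*As $n/N\to\infty$ through the values $4s/3$, the least number of iterations that guarantees $J-\min J\le\tau\alpha N$ is*

- *$\Theta(n/N)$ for (2.2) with arbitrary schedules;*
- *$\Theta(\sqrt{n/N})$ for PIDSplit+ with constant parameters;*
- *$O(1)$ for (5.2).*

*Proof* The upper bounds are Theorem 5.1 with $\delta=\tau/26$.

For the lower bounds, use the test pair. The iterates of (2.2) lie in $V$, and so do those of PIDSplit+ by induction. Indeed, columns 2 and 4 have the same photon numbers and the same history. Hence the right side of the linear system in the $f$-step lies in $V$, and $M$ preserves $V$.

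For $\hat f\in V$ we have $(A(\hat f_++\eta\mathbf e))_{[1]}=((A\hat f)_{[1]})_++\eta$. The bound $1/(5s)$ in Theorems 3.1 and 4.1 therefore passes to the outputs. Now apply Lemma 2.1(b) and (c). □

## 6 Concluding Remarks

For sparse counts and zero background, we have found the exact worst-case dependence on $n/N$ of two splitting methods for (1.1). It is linear for alternating minimization under the best prescribed schedule, and of square-root order for ADMM under the best constant parameters. Treating dark pixels exactly and lowering the curvature bound accordingly removes the dependence on the class (5.1).

These results concern fewer than one photon per pixel and do not conflict with the timings in [12]. We have not optimized the dependence on the accuracy. The lower bounds do not cover parameters chosen from the iterates, ADMM with varying penalties or nonzero initial multipliers, or starts such as $f^0=g$ that use more of the data than $A^Tg$.
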